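\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\sib}{sib}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\barren}{barren}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\ham}{ham}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Ent}{\hat{\mathsf{H}}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\oto}{\mathbin{\circ\mkern-7mu\rightarrow}}
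\newcommand{\oo}{\mathbin{\circ\mkern-6.5mu-\mkern-6.5mu\circ}}
\newcommand{\sto}{\mathbin{*\mkern-7mu\to}}
\newcommand{\getss}{\mathbin{\gets\mkern-7mu*}}

\title{A direct proof of the polynomial running time of GESMAG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Maximal ancestral graphs} (MAGs) describe the conditional independences
that remain when some variables of a directed acyclic graph are hidden.
\citet{HEa} learn them with a greedy algorithm, GESMAG, and show that its adding
and deleting phases take polynomial time when degree, head size and the number
of discriminating paths are bounded. Their proof rests on an earlier algorithm
for building the \emph{refined power DAG}, whose correctness is established by
induction. We give a proof that needs neither that algorithm nor the induction.
The independence that the score attaches to a head can be written down from
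that head alone: delete the descendants of the bidirected boundary of its
district, put back the earliest boundary vertex, and take one district. For
$n$ variables and heads of size at most $k$, the two phases use $O(n^{k+5})$
operations and $O(n^{k+3})$ entropy estimates.
\end{abstract}

\section{Introduction}

A causal graph often has to be learned from data in which some common causes
were not recorded. The MAGs of \citet{RS} represent the resulting independences
using the observed variables only. A score-based method learns a MAG by moving
from one model to a better neighbouring model until none exists, as GES does for
directed acyclic graphs \citep{Chickering}. Its running time depends on how many
models it examines and on what each of them costs.

The GESMAG algorithm of \citet{HEa} moves between Markov equivalence classes of
MAGs and scores each class with entropy estimates. Their main complexity result
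(Proposition~5.2 there) is that the adding and deleting phases are polynomial
once the degree, the head size and the number of discriminating paths are
restricted. We give a simpler proof of this result, with the same score, moves
and restrictions. It appears as Theorem~\ref{thm:main}.

\subsection{Past work on the cost of learning and scoring MAGs}

\citet{CMH} gave a constraint-based method that is polynomial for sparse graphs,
and \citet{CB} introduced greedy search over equivalence classes of MAGs. For
GESMAG, \citet{HEa} bound the number of iterations of each loop, and then quote
Proposition~4.5 of \citet{HEb} for the cost of a score. The quoted result
carries the weight of the proof. It organizes the heads of a MAG into a
\emph{power DAG}, and extracts a refined subgraph with an algorithm that visits
each head from its parent heads. An induction shows that the correct edges are
kept, and a further argument bounds the time.

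We keep the loop count of Hu and Evans and replace the quoted result by one
formula, Proposition~\ref{prop:formula}, which treats every head separately. Its
ingredients are known. The correspondence between heads and districts comes from
\citet{R09}. The set $A$ in the formula is a maximal ancestral set in the sense
of \citet{R03}; \citet{Jeong} use the same expression for it to list the
statements of a different Markov property. The boundary set, the choice of its
earliest vertex $v$ and the existence of a greatest parent head are due to
\citet{HEb}. The simplification is to compute that parent head directly from
$A\cup\{v\}$, which also reproves its existence. We use no lemma from either of
the 2024 papers of Hu and Evans, and we do not assume Meek's conjecture.

Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:move} describes the
moves; for completeness it also bounds the routine graph operations whose cost
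the original proof leaves implicit. Section~\ref{sec:score} proves the formula,
and Section~\ref{sec:greedy} deduces the theorem.

\section{Preliminaries}\label{sec:pre}

Our graphs have a vertex set $V$ of size $n$, and $e$ edges that are directed
($\to$) or bidirected ($\leftrightarrow$). We write $\pa$, $\sib$, $\an$ and $\de$
for parents, siblings (bidirected neighbours), ancestors and descendants, and
extend these to sets by taking unions. A vertex is its own ancestor and
descendant. A set $W$ is \emph{ancestral} if $\an(W)=W$. It is \emph{connected}
if any two of its vertices are joined by a \emph{bidirected} path inside $W$. The
\emph{districts} of $W$ are its maximal connected subsets, and $\dis_W(i)$ is the
one containing $i$. The members of $W$ with no proper descendant in $W$ form the
set $\barren(W)=W\setminus\an(\pa(W))$. Each of these operators is evaluated by a
graph search in time $O(n+e)$.

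\subsection{MAGs}

An inner vertex of a path is a \emph{collider} if both of its edges on the path
have an arrowhead at it. A path $(a,b,c)$ is an \emph{unshielded triple} if $a$
and $c$ are nonadjacent. A graph is \emph{ancestral} if it has no directed cycle
and no vertex is an ancestor of one of its siblings. We recognize MAGs by the
criterion of \citet[Theorem~4.2]{RS}: an ancestral graph is a MAG if and only if
no two nonadjacent vertices $a,b$ are joined by an \emph{inducing path}, that
is, a path whose inner vertices are all colliders and all lie in $\an(\{a,b\})$.

\subsection{Heads and tails}

A nonempty set $H$ is a \emph{head} if $\barren(H)=H$ and $H$ lies in a single
district of $\an(H)$. Call this district $D_H$, and put
\[
C_H=D_H\cup\pa(D_H),\qquad \tail(H)=C_H\setminus H,\qquad
\ham(H)=\sib(D_H)\setminus D_H .
\]
The last set, the \emph{Hamlet} of $H$, is the bidirected boundary of $D_H$. The
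\emph{parametrizing sets} $\Sset(\G)$ of a MAG $\G$ are the sets $W$ such that
$H\subseteq W\subseteq C_H$ for some head $H$. The following facts are standard.

\begin{lemma}\label{lem:heads}
\begin{itemize}
\item[(i)] If $H$ is a head and $H\subseteq W\subseteq\an(H)$, then
$\barren(W)=H$.
\item[(ii)] If $E$ is nonempty and connected, then $K=\barren(E)$ is a head. If
$E$ is a district of an ancestral set $B$, then also $D_K=E$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Each vertex of $W\setminus H$ has a proper descendant in $H$. A vertex of $H$
with a proper descendant in $W$ would have one in $H$, which is impossible.

(ii) Since $K\subseteq E\subseteq\an(K)$ and $E$ is connected, $K$ is a head and
$E\subseteq D_K$. In the second case $D_K\subseteq\an(K)\subseteq B$, so
$D_K=E$ by the maximality of a district.
\end{proof}

\subsection{The refined Markov property}

Number the vertices of a MAG in a topological order, so that parents come before
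their children, and let $[i]=\{1,\dots,i\}$. Suppose that $L$ and $H$ are heads
with the same largest vertex $i$, and that $v\in L\setminus\{i\}$. Write
\[
L\to^v H\qquad\text{if}\qquad
H=\barren\bigl(\dis_{\an(L)\setminus\{v\}}(i)\bigr).
\]
Heads are compared by inclusion of their sets of ancestors.

\begin{definition}[\citealp{HEa}, Appendix~A]\label{def:refined}
The \emph{refined Markov property} has one statement for each head $H$, namely
\[
i\indep R_H\setminus C_H \mid C_H\setminus\{i\},\qquad i=\max H,
\]
where $R_H$ is given as follows.
\begin{itemize}
\item[(a)] If $D_H=\dis_{[i]}(i)$, then $R_H=[i]$.
\item[(b)] Otherwise $R_H=C_K\setminus\{v\}$, where $v=\min\ham(H)$ and $K$ is
the greatest head with $K\to^v H$.
\end{itemize}
\end{definition}

Hu and Evans take the minimum in (b) over those members of $\ham(H)$ that have
no proper ancestor in $\ham(H)$. This gives the same vertex, because the order
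is topological.

\section{Moving between equivalence classes}\label{sec:move}

In this section all graphs have degree at most a constant $\Delta$, so $e=O(n)$.

\subsection{Partial ancestral graphs}

MAGs that encode the same independences are \emph{Markov equivalent}. The
\emph{partial ancestral graph} (PAG) of an equivalence class shows the arrowheads
and tails common to all its members, and has a circle at every other end of an
edge. GESMAG is built on the orientation rules recalled in
Appendix~\ref{app:rules}, and on the following result, which says nothing about
running time.

\begin{theorem}[\citealp{Z07}, Proposition~1, Main Theorem and Lemma~4; see also
\citealp{Z08}]\label{thm:zhang}
Equivalent MAGs have the same adjacencies and unshielded colliders. Given a MAG
$\G$, replace all its marks by circles and exhaust $\R0$--$\R4$; call the result
the \emph{arrow complete PAG}. Exhausting $\R8$--$\R10$ afterwards gives the PAG
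of $\G$. From either graph, a member of the class is obtained by turning each
$\oto$ into $\to$, and directing the subgraph of $\oo$ edges so that it has no
directed cycle and no unshielded collider.
\end{theorem}

We call the output of the last construction a \emph{representative}.

\begin{lemma}\label{lem:routine}
Each of the following takes $O(n^3)$ time:
\begin{itemize}
\item[(i)] exhausting $\R1$--$\R4$, and counting discriminating paths after each
step, if each choice in $\R4$ is made in $O(n)$ time;
\item[(ii)] finding a representative of the resulting graph, if there is one,
and testing whether it is a MAG;
\item[(iii)] computing the PAG of a MAG.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Each step removes at least one of the $O(n)$ circles. The inner vertices of a
discriminating path are neighbours of its last vertex, so the path has at most
$\Delta+2$ vertices. Thus each rule looks at a bounded number of vertices within
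bounded distance of one another. All $O(n)$ such configurations can be inspected
in $O(n)$ time.

(ii) In the $\oo$ subgraph, repeatedly choose a vertex whose remaining neighbours
are pairwise adjacent, direct its remaining edges into it, and remove it
\citep[the elimination of][]{FG}. If this finishes, the orientation is as
required. If it gets stuck, no such orientation exists, since a sink among the
remaining vertices could have been chosen. Ancestrality takes one search per
vertex. Nonadjacent $a,b$ are joined by an inducing path exactly when some
district of $\an(\{a,b\})\setminus\{a,b\}$ receives an arrowhead from $a$ and an
arrowhead from $b$. This is checked in $O(n)$ time per pair.

(iii) Start from the arrow complete PAG, given by (i). Call a walk
\emph{forcing} if every three consecutive vertices form an unshielded triple and
no step has an arrowhead at its starting vertex. Replace $\R9$ and $\R10$ by one
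rule:
\begin{itemize}
\item[$\R^*$] Turn $a\oto c$ into $a\to c$ if there are forcing walks
$a,x,\dots$ and $a,y,\dots$, each ending in $\{c\}\cup\pa(c)$, such that
$(x,a,y)$ is an unshielded triple.
\end{itemize}
This rule is sound. The triple $(x,a,y)$ and the triples along the walks were not
marked by $\R0$, so they are noncolliders in every member of the class. In a
member with $a\leftrightarrow c$, one of the two walks would therefore begin with
an edge directed out of $a$, and be directed throughout. Then $a\in\an(c)$,
contrary to ancestrality.

The rule applies whenever $\R10$ does, and whenever $\R9$ does (take $a,c$ as the
second walk). Adding a tail on another edge destroys no premise of
$\R8$--$\R10$. Hence $\R8$ and $\R^*$ produce every tail that those rules produce,
and by Theorem~\ref{thm:zhang} they give the PAG. The possible next steps of a
forcing walk depend only on its last step, so searches over ordered pairs of
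adjacent vertices test one edge in $O(n)$ time. There are $O(n)$ passes over the
$O(n)$ edges.
\end{proof}

The soundness argument in (iii) is that of \citet{Z07}, read for walks. Using
walks in place of paths to obtain a reachability problem is a familiar device;
see, for example, \citet{Shachter}.

\subsection{Adding and deleting adjacencies}

Let $\PP$ be the current PAG and $\G$ a MAG in its class. To add or delete the
adjacency $\{x,y\}$, GESMAG makes the following \emph{move}.
\begin{enumerate}
\item Change the adjacency and reset all marks to circles. A triple that is
unshielded both before and after the change keeps its status as collider or
noncollider.
\item Branch over assignments of a status to the new unshielded triples, and
apply $\R0$. Some assignments are skipped, according to the marks of $\PP$ on the
edges at $x$ and $y$.
\item Exhaust $\R1$--$\R4$. When $\R4$ is called on a path
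$\langle d,\dots,a,b,c\rangle$, inspect the edge between $b$ and $c$ in $\PP$ and
test whether $\{d,b,c\}\in\Sset(\G)$. Depending on the answers, either take one
of the two orientations or split the branch and take both.
\end{enumerate}
Our bounds hold whichever alternatives are skipped in steps 2 and 3. Rules
replace circles only; a branch on which a rule contradicts an existing mark is
inconsistent and is dropped.

\begin{lemma}\label{lem:branches}
If branches with more than $r$ discriminating paths are dropped, then a move has
at most $2^{2\Delta+r}$ branches. Each is followed to its end in $O(n^3)$ time.
\end{lemma}

\begin{proof}
A new unshielded triple consists of $x$, $y$ and a neighbour of one of them, so
step 2 has at most $2^{2\Delta}$ outcomes. A call of $\R4$ removes the circle that
triggered it, and its path stays discriminating. Successive calls therefore use
different paths, and a branch splits at most $r$ times.

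By Lemma~\ref{lem:heads}(i), a set $W$ is in $\Sset(\G)$ exactly when
$H=\barren(W)$ is a head and $W\subseteq C_H$. The test in step 3 thus takes
$O(n)$ time, and Lemma~\ref{lem:routine}(i) applies.
\end{proof}

\section{Scoring}\label{sec:score}

\subsection{The independence attached to a head}

As written, Definition~\ref{def:refined}(b) asks us to compare all heads $L$ with
$L\to^v H$. The next result gives the greatest one outright.

\begin{proposition}\label{prop:formula}
Let $H$ be a head with largest vertex $i$. Case (b) of
Definition~\ref{def:refined} occurs exactly when $\ham(H)$ meets $[i]$. In that
case put
\[
v=\min\ham(H),\qquad A=[i]\setminus\de(\ham(H)),\qquad E=\dis_{A\cup\{v\}}(i).
\]
Then $K=\barren(E)$ is the greatest head with $K\to^v H$, and
\[
R_H=\bigl(E\cup\pa(E)\bigr)\setminus\{v\}.
\]
\end{proposition}

\begin{proof}
Write $D=D_H$, so $i\in D\subseteq[i]$. As $D$ is connected, it is a district of
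a set $W$ exactly when $W$ contains $D$ and avoids its boundary $\ham(H)$. Taking
$W=[i]$ proves the first claim. An ancestral set that avoids $\ham(H)$ also
avoids $\de(\ham(H))$. So for ancestral $W$ with $i\in W\subseteq[i]$,
\begin{equation}\label{eq:district}
\dis_W(i)=D\iff D\subseteq W\subseteq A .
\end{equation}
In particular, taking $W=\an(H)$ shows that $D\subseteq A$.

Let $B=A\cup\{v\}$, and let $L$ be a head that contains $v$ and has largest
vertex $i$. Since $L$ is barren, $W=\an(L)\setminus\{v\}$ is ancestral. By
Lemma~\ref{lem:heads}, $L\to^v H$ holds exactly when $\dis_W(i)=D$, so
\eqref{eq:district} gives
\begin{equation}\label{eq:parent}
L\to^v H\iff D\subseteq\an(L)\subseteq B .
\end{equation}

The set $A$ is ancestral. A proper ancestor of $v$ is smaller than $v$, hence
smaller than every vertex of $\de(\ham(H))$, and so lies in $A$. Thus $B$ is
ancestral, and Lemma~\ref{lem:heads}(ii) shows that $K$ is a head with $D_K=E$.
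The connected set $D\cup\{v\}$ lies in $B$, hence in $E$. Neither $i$ nor $v$ has
a proper descendant in $B$, so both belong to $K$. Now
$D\subseteq E\subseteq\an(K)\subseteq B$, and \eqref{eq:parent} gives $K\to^v H$.

If $L\to^v H$, then by \eqref{eq:parent} the set $D_L$ is a connected subset of
$B$ containing $i$. Therefore $L\subseteq D_L\subseteq E\subseteq\an(K)$, and $K$
is the greatest such head. Finally, $C_K=E\cup\pa(E)$ because $D_K=E$.
\end{proof}

\begin{example}
The graph in Figure~2 of \citet{HEa} has directed edges $1\to4$ and $2\to5$, and
bidirected edges on the pairs $12$, $13$, $23$, $24$ and $35$. For $H=\{5\}$ we
have $C_H=\{2,5\}$ and $\ham(H)=\{3\}$. Hence $A=\{1,2,4,5\}$, $E=[5]$ and
$K=\{3,4,5\}$. The statement is $5\indep\{1,4\}\mid2$, in agreement with theirs.
\end{example}

\begin{remark}
The appendix of \citet{HEa} words the order on heads in the reverse direction;
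we follow its use of the term `maximal head'. Nothing below depends on this. By
\eqref{eq:parent}, the least head $L$ with $L\to^vH$ is
$\barren(D_H\cup\{v\})$, which is as easy to compute.
\end{remark}

\subsection{The cost of a score}

Let $\Ent(W)$ be the estimated entropy of the variables in $W$. The imset
$u^r_\G$ is the sum of the semi-elementary imsets of the statements in
Definition~\ref{def:refined}. It enters the score only through
\begin{equation}\label{eq:score}
\langle u^r_\G,\Ent\rangle=\sum_{H}\Bigl\{\Ent(R_H)-\Ent(R_H\setminus\{i\})
-\Ent(C_H)+\Ent(C_H\setminus\{i\})\Bigr\},
\end{equation}
where the sum is over heads and $i=\max H$. The GESMAG score is a linear
combination of \eqref{eq:score}, $\Ent(V)$ and the dimension of the model, with
coefficients fixed by the sample size. For Gaussian models the dimension is $e$
plus a term depending only on $n$. For discrete models in which variable $w$ has
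$s_w$ states it is
$\sum_H\prod_{h\in H}(s_h-1)\prod_{t\in\tail(H)}s_t$ \citep{ER}, which equals
$|\Sset(\G)|$ in the binary case.

We charge one operation for each arithmetic step and count entropy estimates
separately. The usual estimates take polynomial time: they need a determinant for
Gaussian data, or a sort of the observations for discrete data.

\begin{corollary}\label{cor:score}
Fix $k\ge1$. One can test in $O(n^{k+1}(n+e))$ operations whether all heads of a
MAG have size at most $k$. If they do, its score takes $O(n^k(n+e))$ operations
and $O(n^k)$ entropy estimates.
\end{corollary}

\begin{proof}
A bounded number of graph searches decides whether a set $H$ is a head and, by
Proposition~\ref{prop:formula}, finds $C_H$ and $R_H$. Doing this for the at most
$n^k$ nonempty sets of size at most $k$ gives both \eqref{eq:score} and the
dimension.

For the test it is enough to try the sets of size $k+1$. Indeed, given a head $H$
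with $|H|>k$, build $D_H$ one vertex at a time, keeping it connected. By
Lemma~\ref{lem:heads}, the barren subsets along the way are heads, starting with a
singleton and ending with $H$. Their size rises by at most one at each step, so
one of them has size $k+1$.
\end{proof}

\section{The greedy algorithm}\label{sec:greedy}

GESMAG starts from the empty graph. A \emph{round} of the adding phase makes the
move of Section~\ref{sec:move} for every nonadjacent pair. It forms a
representative of each outcome and scores it under a topological order; an
outcome that does not yield a MAG is dropped. If the best score improves on the
current one, the PAG of the best representative becomes the current PAG and a
new round begins. Otherwise the phase ends. The deleting phase then does the
same with adjacent pairs.

Hu and Evans describe the update as orienting the tails of the best outcome,
which their pseudocode takes to be an arrow complete PAG. By
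Theorem~\ref{thm:zhang} the two descriptions agree on every arrow complete PAG.
Ours also gives the update a meaning if the outcome is not one.

\subsection{Bounding the running time}

As in the original proof, the restrictions concern the graphs that the search
builds, and head size refers to the representative. A graph is dropped when it
exceeds a bound, and we include the cost of detecting this. If the bounds hold
throughout the search anyway, nothing extra is dropped and the theorem describes
the unrestricted algorithm.

\begin{theorem}\label{thm:main}
Fix $\Delta$, $r$ and $k\ge1$. Restrict GESMAG to graphs with degree at most
$\Delta$, heads of size at most $k$ and at most $r$ discriminating paths. For any
data on $n$ variables, its adding and deleting phases can be carried out with
$O(n^{k+5})$ operations and $O(n^{k+3})$ entropy estimates.
\end{theorem}

\begin{proof}
Within a phase, every round but the last changes the number of edges by one,
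always in the same direction. This number lies between $0$ and $\Delta n/2$, so
there are $O(n)$ rounds. Each makes fewer than $n^2$ moves, and by
Lemma~\ref{lem:branches} each move has $O(1)$ branches. There are therefore
$O(n^3)$ branches in all.

Following a branch, forming its representative and testing that it is a MAG take
$O(n^3)$ operations, by Lemmas~\ref{lem:branches} and~\ref{lem:routine}(ii).
Testing its head size and scoring it take $O(n^{k+2})$ operations and $O(n^k)$
entropy estimates, by Corollary~\ref{cor:score}. The update at the end of a round
takes $O(n^3)$ operations, by Lemma~\ref{lem:routine}(iii). Since $k+2\ge3$, the
stated totals follow.
\end{proof}

\section{Conclusion and future work}

Each term of the GESMAG score is found from its own head by a few graph
searches, so polynomial running time reduces to counting heads and branches. Like
the original result, Theorem~\ref{thm:main} does not cover the turning phase and
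does not say whether the search finds the true class. The bound on discriminating
paths was used only to limit the splitting in Lemma~\ref{lem:branches}. It would
be useful to know whether the degree bound alone already limits it.

\appendix
\section{Orientation rules used in Section~\ref{sec:move}}\label{app:rules}

These are the rules of \citet{Z07}. His $\R5$--$\R7$ concern undirected edges and
are not needed here. A star stands for an arbitrary mark.

A path $\langle d,\dots,a,b,c\rangle$ with at least three edges is
\emph{discriminating} if $d$ and $c$ are nonadjacent and every vertex strictly
between $d$ and $b$ is both a collider on the path and a parent of $c$. A path is
\emph{uncovered} if all its consecutive triples are unshielded. It is
\emph{potentially directed} if no edge has an arrowhead at its earlier end or a
tail at its later end.

\begin{itemize}
\item[$\R0$] Mark each unshielded collider $(a,b,c)$ as $a\sto b\getss c$.

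\item[$\R1$] If $(a,b,c)$ is unshielded, $a\sto b$, and the edge $bc$ has a circle
at $b$, orient $b\to c$.

\item[$\R2$] If $a\to b\sto c$ or $a\sto b\to c$, replace a circle at $c$ on the
edge $ac$ by an arrowhead.

\item[$\R3$] If $a\sto b\getss c$, and $(a,d,c)$ is unshielded with two circles at
$d$, replace a circle at $b$ on the edge $db$ by an arrowhead.

\item[$\R4$] If $\langle d,\dots,a,b,c\rangle$ is discriminating and the edge $bc$
has a circle at $b$, orient either $b\to c$ or
$a\leftrightarrow b\leftrightarrow c$. When computing the PAG of a given MAG, take
the first option exactly when that MAG contains $b\to c$.

\item[$\R8$] Turn $a\oto c$ into $a\to c$ if $a\to b\to c$ for some $b$.

\item[$\R9$] Turn $a\oto c$ into $a\to c$ if there is an uncovered potentially
directed path $a,x,\dots,c$ with $x$ distinct from and nonadjacent to $c$.

\item[$\R10$] Turn $a\oto c$ into $a\to c$ if there are uncovered potentially
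directed paths $a,x,\dots$ and $a,y,\dots$ that end at two parents of $c$, with
$x$ and $y$ distinct and nonadjacent.
\end{itemize}

\end{document}
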